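\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cZ}{{\mathcal Z}}
\DeclareMathOperator{\Grass}{Grass}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Wr}{Wr}

\title[Dependent Compensators]{Dependent Compensators in\\ Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the base locus of the pole placement map of a generic
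linear system with $m\geq2$ inputs, $p\geq2$ outputs and $n<mp$ states.
It splits into pieces whose classes count Young tableaux by descents.
For $n=mp-1$ it is finite, its Galois group is a product of symmetric
groups of Narayana degrees, and all its points can be real. For $n=mp$
the resultant which detects degenerate systems has exactly
$(m-1)(p-1)+2$ irreducible factors, the first and last being the
observability and controllability determinants.
\end{abstract}

\maketitle

\section{Preliminaries}

Fix integers $m,p\geq 2$ and $n\geq 1$. A {\em system} is a triple
$(A,B,C)$ of complex matrices of sizes $n\times n$, $n\times m$ and
$p\times n$, and its pole placement map sends an $m\times p$ matrix $K$
to $\det(sI-A-BKC)$. A statement holds for a {\em generic} system if it
holds on a non-empty Zariski open set of triples.

Put $V=\C^p\oplus\C^m$ and $G=\Grass(m,V)$. If $H\in G$ is the row space
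of $[K_1\ K_2]$, let
\begin{equation}\label{chi}
\chi_H(s)=\det\begin{bmatrix} sI-A&-B\\ -K_1C&K_2\end{bmatrix}
=\det(sI-A)\det\begin{bmatrix} I&C(sI-A)^{-1}B\\ K_1&K_2\end{bmatrix}.
\end{equation}
For $[K\ I]$ this is $\det(sI-A-BKC)$. The $n+1$ coefficients of $\chi_H$
are linear forms in the Pl\"ucker coordinates of $H$. Hence pole
placement extends to a linear projection $G\dashrightarrow\PP^n$, whose
center $E$ is the common zero set of these forms. Its base locus is the
scheme
$$
Z=E\cap G .
$$
The points of $Z$ are the {\em dependent compensators} of the system,
which is {\em degenerate} if $Z\neq\emptyset$. We write $d(m,p)$ for the
degree of $G$. It equals the number of standard Young tableaux on an
$m\times p$ rectangle. Two basic theorems depend on $Z$ in opposite ways.

\begin{thm}[Brockett and Byrnes~\cite{BB}]
If $n=mp$, then a generic system is nondegenerate, and every monic
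polynomial of degree $n$ is assigned to it by $d(m,p)$ complex matrices
$K$, counted with multiplicity.
\end{thm}

\begin{thm}[Wang~\cite{W92}]\label{wang}
If $n<mp$, then every real monic polynomial of degree $n$ can be
assigned to a generic real system by a real matrix $K$.
\end{thm}

The count in the first theorem uses that $Z$ is empty. The second can be
proved by finding one real point of $Z$ at which $H\mapsto\chi_H$ is a
submersion~\cite{LK,W96}. For an individual complex system, Rosenthal and
Sottile~\cite[Theorem~2.1]{RS} characterize arbitrary pole assignability
by comparing $E\cap G$ with the sections of $G$ by subspaces in which $E$
is a hyperplane. They also show that Theorem~\ref{wang} does not extend
to $(m,p,n)=(4,2,8)$, and Eremenko and Gabrielov~\cite{EG} prove the same
for $n=mp$ whenever $m$ and $p$ are both even.

These results lead us to ask what $E\cap G$ is. If $E$ were a general
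subspace, then $Z$ would be irreducible for $n\leq mp-2$, and for
$n=mp-1$ it would consist of $d(m,p)$ points with full symmetric Galois
group. For $n=mp$, the subspaces which meet $G$ are the zeros of an
irreducible polynomial, the Chow form. We will see that each of these
statements fails for the subspaces which come from systems, and we
determine what replaces it in Theorems~\ref{main}, \ref{galois}
and~\ref{factor}.

Some related facts are known. Karcanias, Meintanis and
Leventides~\cite{KML} characterize and parametrize dependent
compensators, which they call degenerate, for use in design. Aprodu and
Spiridon~\cite{AS} study the analogous section of $\Grass(2,H^0(\mathcal
E))$ for an ample bundle $\mathcal E$ of rank two on $\PP^1$. They
stratify it by the degree of a line subbundle and show that, with one
exception, it is reducible. If the compensator is fixed and the system
varies, one is studying rational curves in a Schubert divisor, whose
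families were classified by Perrin~\cite{Pe}. See~\cite{DD} for the
parallel theory of singular polynomial matrices. To our knowledge, the
components and classes of $Z$ for a generic system, its Galois group, and
the factorization of the resultant have not been determined before.

Over the reals we will need a discrete form of the conjecture of Shapiro
and Shapiro discussed in~\cite{RS}. If a space $W$ of polynomials has
basis $w_1,\dots,w_p$, put $\Wr(W)=\det\bigl(w_a(x+b-1)\bigr)_{a,b=1}^p$.
This is a non-zero polynomial, defined up to a scalar.

\begin{thm}[Mukhin, Tarasov and Varchenko~{\cite[Theorem~2.1(2)]{MTV}}]
\label{mtv}
Suppose that the roots of $\Wr(W)$, listed with multiplicity, are real and
can be divided into two groups so that any two roots in the same group
differ by at least $1$. Then $W$ has a basis of real polynomials.
\end{thm}

\section{Main Results}

We work with rational curves in place of systems. Let $\cM$ be the space
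of morphisms $P:\PP^1\to\Grass(p,V)$ of degree $n$. It is smooth and
irreducible of dimension $\mu=n(m+p)+mp$. We use the same letter for a
vector space and for the trivial bundle with that fiber, so that $P$ is a
subbundle $\cP\subset V$ of rank $p$ and degree $-n$. For generic $P$,
both $\cP$ and $V/\cP$ are {\em balanced}: the degrees of their line
summands differ by at most one.

If $(A,B,C)$ is minimal, that is, controllable and observable, then the
row spaces of $[I\ \ C(sI-A)^{-1}B]$ define a curve $P\in\cM$ with
$P(\infty)=\C^p\oplus0$~\cite{MH}. The polynomial $\chi_H$ is the
determinant of $\cP\to V/H$. Thus $H$ is dependent exactly when it meets
every $P(s)$ non-trivially, and this defines $Z$ for every $P\in\cM$. By
realization theory, the map
$$
\GL(V)\times\{\text{minimal systems}\}\longrightarrow\cM,\qquad
(g,A,B,C)\longmapsto gP
$$
is a composition of two principal bundles with connected groups, namely
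$\GL_n$ and the stabilizer of $\C^p\oplus 0$. It is also surjective on
real points. Hence $\GL(V)$-invariant statements about genericity,
codimension, smoothness, irreducibility and monodromy pass from curves to
systems.

\begin{definition}
A dependent compensator $H$ is {\em regular} if $\ell(s)=H\cap P(s)$ has
dimension one for every $s\in\PP^1$. Its {\em type} is then the degree $k$
of the map $\ell:\PP^1\to\PP(H)$.
\end{definition}

For regular $H$ the spaces $U(s)=H+P(s)$ are hyperplanes. As bundles,
$\ell\cong\cO(-k)$ and $V/U\cong\cO(n-k)$. Passing to annihilators in
$V^*$, which amounts to transposing the system, interchanges $m$ with $p$,
$\ell$ with $U$, and $k$ with $n-k$. We refer to this as duality.

A {\em descent} of a standard Young tableau is an entry $i$ such that $i+1$
lies in a lower row. Let $f_k(\lambda)$ be the number of standard tableaux
of shape $\lambda$ with $k$ descents. We index the Schubert classes
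$\sigma_\lambda$ of $G$ by the partitions inside the rectangle $(p^m)$ with
$m$ rows and $p$ columns, so that $\sigma_i=c_i(Q)$ for the universal
quotient bundle $Q$.

\begin{thm}\label{main}
Let $n<mp$. For a generic system, $Z$ is reduced of pure dimension
$mp-n-1$, and its regular points are smooth and dense. Let $Z_k$ be the
closure of the set of those of type $k$. Then
\begin{equation}\label{class}
[Z_k]=\sum_{\lambda\subset(p^m),\ |\lambda|=n+1}f_k(\lambda)\,\sigma_\lambda ,
\end{equation}
and $Z_k\neq\emptyset$ if and only if
\begin{equation}\label{range}
\lfloor n/p\rfloor\leq k\leq n-\lfloor n/m\rfloor .
\end{equation}
If $n\leq mp-2$, these $Z_k$ are irreducible, so that $Z$ has exactly
$n+1-\lfloor n/m\rfloor-\lfloor n/p\rfloor$ irreducible components.
\end{thm}

The proof uses three lemmas. The description of the components in the first
is a special case of Perrin's theorem~\cite{Pe}. We give a direct proof,
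since we need the other strata as well.

\begin{lem}\label{one}
Fix $H\in G$. For $0\leq k\leq n$, the curves for which $H$ is regular of
type $k$ form a non-empty irreducible set $Y_k\subset\cM$ of codimension
$n+1$, along which the scheme $\chi_H\equiv0$ is smooth. The curves for
which $H$ is dependent but not regular have codimension at least $n+2$.
Those with $\dim H\cap P(s)\geq2$ for all $s$ have codimension at least
$2n+4$.
\end{lem}

\begin{proof}
Let $\cK$ and $\cI$ be the kernel and image of $\cP\to V/H$. Say that $\cK$
has rank $r\geq1$ and degree $-k$, that the saturation of $\cI$ has degree
$-j$, and that $\cI$ has colength $t$ in it. Then $n=k+j+t$. After
splitting $V=H\oplus V/H$, the sheaf $\cP/\cK$ is the graph of a map
$\cI\to H/\cK$.

The subbundle $\cK\subset H$ depends on $mk+r(m-r)$ parameters, the
saturation on $pj+r(p-r)$, and $\cI$ on a further $(p-r)t$. Since $\cI^*$
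and $H/\cK$ have no negative summands,
$$
\dim\Hom(\cI,H/\cK)=(m-r)(p-r)+(m-r)(j+t)+(p-r)k .
$$
These four numbers add up to $\mu-r(n+r+t)$. Regularity means $r=1$ and
$t=0$, so the bounds follow. In the regular case any choice of the data
gives a curve. Thus $Y_k$ is the bijective image of a vector bundle over the
irreducible space of pairs of maps $\ell:\PP^1\to\PP(H)$ and
$U:\PP^1\to\PP((V/H)^*)$ of degrees $k$ and $n-k$.

The $p$-planes meeting $H$ form a hyperplane section of $\Grass(p,V)$.
Those meeting $H$ in exactly a line form a smooth open subscheme
$\Omega_H$, which is homogeneous under the stabilizer of $H$. Near $Y_k$
the scheme $\chi_H\equiv0$ is the scheme of maps $\PP^1\to\Omega_H$. It is
smooth because the tangent bundle of $\Omega_H$ is globally generated.
\end{proof}

Let $\cZ\subset\cM\times G$ be the scheme $\chi_H\equiv0$. It is a
homogeneous fibration over $G$. By Lemma~\ref{one}, the regular pairs form a
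smooth open subscheme whose connected components
$\cZ_0^\circ,\dots,\cZ_n^\circ$ are given by the type and have dimension
$\mu+mp-n-1$. Its complement has smaller dimension.

Next let $H,H'$ be regular dependent compensators of the same curve $P$.
Call them, or the triple $(P,H,H')$, {\em separated} if $\ell\neq\ell'$ and
$U\neq U'$ as maps on $\PP^1$. If they are not separated, then both lie in
one of the Grassmannians
\begin{equation}\label{subgr}
\{H''\in G\mid H''\supset\textstyle\sum_s\ell(s)\},\qquad
\{H''\in G\mid H''\subset\textstyle\bigcap_sU(s)\}.
\end{equation}
These are contained in $Z$, and their dimensions are multiples of $p$ and of
$m$, respectively.

\begin{lem}\label{two}
Let $p\leq m$ and put $\delta=\mu+2(mp-n-1)$.
\begin{enumerate}
\item The separated triples form a set of dimension at most $\delta$. Those
with $H+H'\neq V$ form a set of dimension less than $\delta$.
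\item Let $\cT_k$ be the set of triples such that $H$ and $H'$ are regular of
type $k$, $H+H'=V$, and $\cP$ is balanced. Then $\cT_k$ is irreducible or
empty.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The pairs with $H+H'\neq V$ form a proper closed subset of $G\times G$.
So it suffices to fix $H\neq H'$ and show that the curves for which they are
separated have codimension at least $2(n+1)$. Let $V_0=H+H'$ have dimension
$m+c$.

As $U\neq U'$, we have $P(s)+V_0=V$ for general $s$. Hence the image
$\mathcal J$ of $\cP\to V/V_0$ has some finite colength $y$, and the kernel
$\cP_0$ defines a curve of degree $n-y$ in $\Grass(c,V_0)$. Since
$\ell,\ell'\subset\cP_0\subset\cP$, both $H$ and $H'$ are regular for
$\cP_0$, with the same $\ell$ and $\ell'$. We recover $\cP$ from $\cP_0$,
$\mathcal J$, and a map $\mathcal J\to V_0/\cP_0$. If $\cP_0$ were
unconstrained, the number of parameters would be
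\begin{multline*}
\bigl[(n-y)(m+c)+mc\bigr]+(p-c)y\\
+\bigl[(p-c)m+my+(p-c)(n-y)\bigr]=\mu-cy .
\end{multline*}
So for given $y$ our codimension is at least $cy$ plus the codimension of
the set of possible $\cP_0$.

Repeat this step with the annihilators of $\cP_0,H,H'$ in $V_0^*$, using
$\ell\neq\ell'$. This contributes $cx$ for some colength $x\geq0$. It leaves
a curve of degree $n_1=n-x-y$ in $\Grass(c,2c)$ for which two complementary
$c$-planes $L,L'$ are both regular. In particular $c\geq2$.

The last curve lies in $\Omega_L\cap\Omega_{L'}$. A point $\Pi$ of this
intersection is given by a line inside a hyperplane of $L$, the same data in
$L'$, and an isomorphism between the two quotients. So the intersection is
homogeneous under $\GL(L)\times\GL(L')$. It is transverse, because the
conormal lines $(\Pi\cap L)\otimes(\Pi+L)^\perp$ and
$(\Pi\cap L')\otimes(\Pi+L')^\perp$ are distinct. Its tangent bundle is thus
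globally generated and its normal bundle is $\cO(1)^{2}$. By Riemann--Roch,
the curves of degree $n_1$ in it have codimension $2(n_1+1)$ among those in
$\Grass(c,2c)$. The total is $2(n_1+1)+c(x+y)\geq2(n+1)$.

(2) The connected group $\GL(V)$ is transitive on the pairs with $H+H'=V$,
so we may fix the pair and write $V\cong V/H\oplus V/H'\oplus(H\cap H')$. Fix
an abstract balanced bundle $\cP$ of rank $p$ and degree $-n$. Its
embeddings as a subbundle of $V$ form an open subset of $\Hom(\cP,V)$. This
is a principal bundle, with connected group ${\rm Aut}\,\cP$, over an open
subset of $\cM$. So the embeddings lying over $Y_k$ form an irreducible or
empty set, as does their image $S\subset\Hom(\cP,V/H)$. An embedding lies
over $Y_k$ if and only if its component in $\Hom(\cP,V/H)$ belongs to $S$.
Define $S'$ likewise for $H'$. The embeddings which satisfy both conditions
form an open subset of $S\times S'\times\Hom(\cP,H\cap H')$.
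\end{proof}

\begin{lem}\label{tab}
\begin{enumerate}
\item Let $n<mp$. There is a standard tableau with $n+1$ boxes and $k$
descents whose shape lies in $(p^m)$ if and only if \eqref{range} holds.
\item If $m\geq3$ and $m\leq k\leq mp-p-1$, then at least two standard
tableaux of shape $(p^m)$ have $k$ descents, one of which is $mp-1$.
\end{enumerate}
\end{lem}

\begin{proof}
The standard tableaux of a given shape are connected by exchanges of entries
$i,i+1$ lying in different rows and columns. An exchange which removes the
descent $i$ removes no other descent, and it can create only $i-1$ and
$i+1$. So the number of descents changes by at most one at each step.

(1) A tableau with $r$ rows has at least $r-1$ descents, and here
$r\geq\lfloor n/p\rfloor+1$. Transposing gives the upper bound. Conversely,
filling a shape $\lambda$ with $r$ rows row by row gives $r-1$ descents,
filling it column by column gives $n+1-\lambda_1$, and all intermediate
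values occur. If $k\leq n+1-p$, use the shape in which all rows but the last
have length $p$. If $k\geq m-1$, use the shape in which all columns but the
last have length $m$. Otherwise use the hook $(n+1-k,1^k)$.

(2) Put $mp$ in the box $(m,p)$ and $mp-1$ in $(m-1,p)$. If $mp-2$ is put in
$(m,p-1)$, then filling the remaining boxes by rows or by columns gives $m$
or $mp-p-1$ descents. If it is put in $(m-2,p)$, we get $m+1$ or $mp-p$.
Intermediate values occur in both families, which settles $k>m$. For $k=m$,
a second tableau is obtained from the first row filling by postponing the
box $(m-2,p)$ until just after $(m-1,p-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Every component of $Z$ has dimension at least $mp-n-1$. For generic $P$, the
regular part is smooth of this dimension by generic smoothness, and the rest
has smaller dimension. So $Z$ is a generically reduced complete
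intersection in $G$, and is therefore reduced.

To compute the classes, fix $j\geq n$ and consider the map of bundles on $G$
$$
\Phi_j:\ H^0(\cP(j))\longrightarrow H^0(\cO(j))\otimes Q ,
$$
whose source and target have ranks $p(j+1)-n$ and $p(j+1)$. Its kernel at
$H$ is $H^0(\cK(j))$, with $\cK$ as in Lemma~\ref{one}. This is non-zero
exactly when $H\in Z$, as no summand of $\cK$ has degree below $-n$. The
scheme $\Delta_j$ defined by the maximal minors of $\Phi_j$ thus has the
expected codimension $n+1$. By the formulas of
Porteous~\cite[Theorem~14.4]{Fu} and Pieri,
$$
[\Delta_j]=c_{n+1}(Q^{\oplus(j+1)})
=\sum_{|\lambda|=n+1}s_\lambda(1^{j+1})\,\sigma_\lambda .
$$
Here $s_\lambda(1^{j+1})$ counts the semistandard tableaux of shape
$\lambda$ with entries at most $j+1$.
By~\cite[Proposition~7.19.12]{St}, for all $j\geq0$,
\begin{equation}\label{worp}
s_\lambda(1^{j+1})=\sum_k f_k(\lambda)\binom{n+1+j-k}{n+1}.
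\end{equation}

We claim that the binomial coefficient in \eqref{worp} is also the
multiplicity of $\Delta_j$ along each component of $Z_k$. Take a transverse
slice to the component at a general point $H$. The coefficients
$y_0,\dots,y_n$ of $\chi$ are coordinates on it. Put $r=j-k+1$. The kernel
and cokernel of $\Phi_j$ at $H$ are $H^0(\ell(j))$ and $H^0((V/U)(j))$, of
dimensions $r$ and $n+r$. Row and column operations split off an identity
block and leave an $(n+r)\times r$ matrix vanishing at $H$. Its linear part
is the derivative of $\Phi_j$, viewed as a map from kernel to cokernel.

At a square matrix of corank one, the derivative of the determinant is the
induced map from kernel to cokernel. Apply this to $\cP\to V/H$, which has
corank one at every $s$. It shows that, up to a non-zero constant, our
linear part is multiplication by $\sum y_is^i$. Its matrix is $(y_{a-b})$,
where $0\leq a<n+r$, $0\leq b<r$, and $y_i=0$ unless $0\leq i\leq n$.

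Give $y_i$ the weight $i^2$. The minor on the rows $a_0<\dots<a_{r-1}$ has
$\prod_b y_{a_b-b}$ as its unique term of least weight, and each monomial of
degree $r$ arises exactly once in this way. So these minors span all forms
of degree $r$. By Nakayama's lemma, the ideal of $\Delta_j$ on the slice is
$(y_0,\dots,y_n)^r$. Its colength is $\binom{n+r}{n+1}$, as claimed. Hence
$$
\sum_k\binom{n+1+j-k}{n+1}[Z_k]
=\sum_k\binom{n+1+j-k}{n+1}\sum_\lambda f_k(\lambda)\sigma_\lambda
\qquad(j\geq n).
$$
The binomial coefficients for $k=0,\dots,n$ are linearly independent
polynomials in $j$, since their values at $j=0,\dots,n$ form a unitriangular
matrix. This proves \eqref{class}, and Lemma~\ref{tab}(1) gives
\eqref{range}.

It remains to prove irreducibility. By duality let $p\leq m$, and let $k$
satisfy \eqref{range}. Choose a dense open set $\cM'\subset\cM$ on which
$\cP$ and $V/\cP$ are balanced, and over which $\cZ_k^\circ$ is smooth and
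topologically a fiber bundle. By the description of $Y_k$ we may also assume
that, on a dense subset of every fiber, $\sum_s\ell(s)$ has dimension
$\min(k+1,m)$ and $\bigcap_sU(s)$ has codimension $\min(n-k+1,p)$.

The fiber product $J=\cZ_k^\circ\times_{\cM'}\cZ_k^\circ$ has pure dimension
$\delta$. Let $J'\subset J$ be the open set of separated triples. By
Lemma~\ref{two}(1), $J'\cap\cT_k$ is dense in $J'$. It is also open in
$\cT_k$, so Lemma~\ref{two}(2) shows that
\begin{equation}\label{conn}
J'\ \text{is irreducible or empty.}
\end{equation}

Now let $n\leq mp-2$, and suppose that the fibers of $\cZ_k^\circ$ over
$\cM'$ are disconnected. Points in different components of a fiber are
separated, because the regular points of a Grassmannian \eqref{subgr} form a
connected set. To lie in different components is an open and closed
condition on $J$. So by \eqref{conn}, no two points of the same component
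are separated. Since a component is irreducible, either $\ell$ or $U$ is the
same for all its points.

If $\ell$ is the same, then the closure of the component is the first
Grassmannian in \eqref{subgr}. Comparing codimensions gives
$p\min(k+1,m)=n+1<mp$, whence $n+1=p(k+1)$. But then
$\cP\cong\cO(-k)\oplus\cO(-k-1)^{p-1}$ has only one line subbundle of degree
$-k$. So no two points of the fiber are separated, a contradiction. If $U$
is the same, argue likewise with $(V/\cP)^*$. The fibers are therefore
smooth and connected, and $Z_k$ is irreducible.
\end{proof}

\begin{rem}
The symmetric functions $\sum_\lambda f_k(\lambda)s_\lambda$ correspond to
the Foulkes characters of the symmetric group $S_{n+1}$, which add up to the
regular character~\cite{DF}. Theorem~\ref{main} realizes this decomposition
of $\sigma_1^{n+1}$ by a single linear section of $G$. A similar splitting by
degrees, with Eulerian numbers, occurs for the scattering
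equations~\cite{CHY}.
\end{rem}

We turn to the largest value of $n$ in Wang's theorem. Put $h_k=f_k(p^m)$.
These are the generalized Narayana numbers~\cite{Su}. They are positive
exactly for $m-1\leq k\leq mp-p$. By \eqref{worp} and transposition,
$h_{m-1}=h_{mp-p}=1$. For $p=2$ they are the usual Narayana numbers
$h_{m-1+i}=\frac1m\binom mi\binom m{i+1}$.

\begin{thm}\label{galois}
Let $n=mp-1$. A generic system has $d(m,p)$ distinct dependent compensators.
All are regular, and $h_k$ of them have type $k$. Their Galois group over the
field of rational functions of $(A,B,C)$ is
$$
S_{h_{m-1}}\times S_{h_m}\times\cdots\times S_{h_{mp-p}} .
$$
\end{thm}

\begin{proof}
The count is a case of Theorem~\ref{main}. For the group we follow the method
of Harris~\cite{Ha}. It is the monodromy group, and it preserves types. As
$Z$ is finite, distinct points are separated. So by \eqref{conn} the group is
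doubly transitive on the points of each type. It suffices to find, for
$m\leq k\leq mp-p-1$, a loop which exchanges two points of type $k$ and fixes
all other points of $Z$. There is no such $k$ if $m=p=2$, so by duality we
assume $m\geq p$ and $m\geq3$. We find the loop near a reducible curve.

Let $P$ be a generic curve of degree $mp-2$. By Theorem~\ref{main}, its base
locus $Z'$ is a reduced curve with irreducible components $Z'_j$. The degree
$e_j$ of $Z'_j$ is the number of standard tableaux of shape $(p^m)$ with $j$
descents less than $mp-1$. Only finitely many $H\in Z'$ are not regular. By
the last bound in Lemma~\ref{one}, each of them meets a general $P(s)$ in a
line. After a general change of the coordinate $s$, we therefore have
morphisms
\begin{align*}
Z'&\longrightarrow\PP(P(\infty)),& H&\longmapsto H\cap P(\infty),\\
u:\ Z'&\longrightarrow\PP((V/P(\infty))^*),& H&\longmapsto H+P(\infty).
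\end{align*}

We may also assume that $u$ is injective outside a finite set. Indeed,
distinct regular points of $Z'$ are separated, as no Grassmannian
\eqref{subgr} has dimension one. If $U(s)=U'(s)$ for some $s$, then
$H+H'\neq V$. By Lemma~\ref{two}(1) such pairs form a set of dimension at
most one, and each pair admits finitely many such $s$. So a general $s$
occurs for only finitely many pairs.

Write $V=P(\infty)\oplus V'$. Take a non-zero form $\alpha\in V^*$ vanishing
on $V'$ and a non-zero vector $\beta\in V'$, and put $Xv=\alpha(v)\beta$. Let
$\pi(s)=\sum\pi_is^i$ be the Pl\"ucker vector of $P(s)$. The curve
$P_\epsilon(s)=(I+\epsilon sX)P(s)$ has Pl\"ucker vector
$\pi(s)+\epsilon sX\pi(s)$, where $X$ acts as a derivation. Since $X^2=0$ on
$V$ and $X\pi_{mp-2}\neq0$, it has degree $mp-1$ for $\epsilon\neq0$. With
$\pi_{-1}=0$, its base locus is given by
\begin{equation}\label{deg}
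(\pi_i+\epsilon X\pi_{i-1})\wedge H=0\quad(0\leq i\leq mp-2),\qquad
X\pi_{mp-2}\wedge H=0 .
\end{equation}
At $\epsilon=0$ the first equations define $Z'$. On $Z'$ the last one is the
derivative of a determinant of corank one. Up to a unit it is therefore the
product of two factors, which vanish when
$$
{\rm(a)}\ \ H\cap P(\infty)\subset\ker\alpha,\qquad\qquad
{\rm(b)}\ \ \beta\in H+P(\infty).
$$
Both move in linear systems without base points. So for general
$\alpha,\beta$ there are $d(m,p)$ simple solutions, each regular and each
satisfying exactly one of (a) and (b). Each solution $H$ extends to a
solution $H_\epsilon$ for small $\epsilon$.

We claim that if $H\in Z'_j$, then for small $\epsilon\neq0$ the compensator
$H_\epsilon$ is regular, of type $j$ in case (a) and $j+1$ in case (b).
Consider the closures of the curves $z=\epsilon s$ in $\PP^1\times\PP^1$.
They form a flat family with special fiber $\{z=0\}\cup\{s=\infty\}$, and
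$\pi(s)+zX\pi(s)$ defines a bundle of $p$-planes on the total space. On
$\{z=0\}$ this is $P$. On $\{s=\infty\}$ it is the pencil
$\Pi+\C(v+z\beta)$, where $\Pi=P(\infty)\cap\ker\alpha$, and
$v\in P(\infty)$ has $\alpha(v)=1$.

In case (a), $v$ and $\beta$ are independent modulo $H+\Pi$, so $H$ meets all
members of the pencil in the same line. In case (b), both lie in
$H\oplus\Pi$, so $H$ meets each member in a line which maps isomorphically
to its quotient by $\Pi$. These lines form a bundle of degree $0$ in case (a)
and $-1$ in case (b). By semicontinuity, the intersections with $H_\epsilon$
form a line bundle near the special fiber. Its degree is the same on all
fibers, which proves the claim.

Let $Z'_j$ carry $a_j$ solutions of (a) and $b_{j+1}$ solutions of (b), and
put $b_0=0$. Then $a_j+b_{j+1}=e_j$, and the claim gives $a_j+b_j=h_j$. These
equations determine all $a_j$ and $b_j$. They also hold when $b_j$ counts the
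rectangular tableaux with $j$ descents one of which is $mp-1$, and $a_j$
counts the other tableaux with $j$ descents. By Lemma~\ref{tab}(2), the
irreducible curve $u(Z'_{k-1})\subset\PP^{m-1}$ thus has degree $b_k\geq2$.

Fix a general $\alpha$ and regard $\beta$ as a hyperplane in $\PP^{m-1}$. The
hyperplanes tangent to $u(Z'_{k-1})$ form a hypersurface. By biduality, a
general one is simply tangent at one point, is transverse to $u(Z')$
elsewhere, and misses any given finite set. A small loop of $\beta$ around it
exchanges two solutions of (b) on $Z'_{k-1}$ and fixes all other solutions of
\eqref{deg} at $\epsilon=0$. For small $\epsilon\neq0$ the same loop induces
the same permutation, and the two exchanged points have type $k$.
\end{proof}

\begin{rem}
The compensator of type $m-1$ is spanned by the coefficients of the
polynomial vector of least degree in $\cP$, and that of type $mp-p$ is its
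dual. Compensators obtained by such linear algebra are the familiar
ones~\cite{LK,W96}. By Theorem~\ref{galois} and Lemma~\ref{tab}(2), when
$n=mp-1$ these two are the only ones which depend rationally on the system.
Those of type $k$ can be expressed by radicals if and only if $h_k\leq4$.
\end{rem}

The next theorem concerns real systems.

\begin{thm}\label{real}
Let $n=mp-1$. A generic real system has a real dependent compensator of type
$k$ whenever $h_k$ is odd. There is a non-empty Euclidean open set of real
systems with $d(m,p)$ distinct real dependent compensators.
\end{thm}

\begin{proof}
The first statement holds because conjugation preserves types. For the
second, identify $V^*$ with the polynomials in $x$ of degree less than $m+p$,
and let $v_i\in V$ be evaluation at the integer $i$. The map
$H\mapsto\Wr(H^\perp)$ is a linear projection $G\to\PP^{mp}$ without base
points, so it is finite of degree $d(m,p)$. Its fiber over
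$w_0=(x-1)(x-2)\cdots(x-mp)$ is defined by
\begin{equation}\label{adj}
v_i\wedge v_{i+1}\wedge\cdots\wedge v_{i+p-1}\wedge H=0\qquad(1\leq i\leq mp).
\end{equation}
Apply Theorem~\ref{mtv}, grouping the roots alternately. It shows that the
fiber over every real polynomial near $w_0$ consists of real points.

A standard argument now shows that the solutions of \eqref{adj} are simple.
Use real local coordinates at a solution and normalize $\Wr$ to be monic.
Suppose that some real vector $w$ is not in the image of the differential. By
finiteness there is a holomorphic arc $H(\tau)$ through the solution whose
image is $w_0+\tau^qw$ for some $q\geq1$. It is real whenever $\tau^q$ is
real. Taking $\tau$ in $\R$ and in $e^{\pi\sqrt{-1}/q}\R$ shows that its
Taylor series involves only powers of $\tau^q$. Differentiation with respect
to $\tau^q$ then puts $w$ in the image, a contradiction.

For real $\epsilon\neq0$ consider the polynomial matrix with rows
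$$
r_j(s)=\sum_{l\geq0,\ j+lp\leq n+p}\epsilon^{(j+lp)^2}\,v_{j+lp}\,s^l
\qquad(1\leq j\leq p).
$$
Its row degrees add up to $n$. The coefficient of $s^{i-1}$ in
$r_1\wedge\cdots\wedge r_p$ is a sum over certain sets of $p$ distinct
indices. These all have the same sum, and $\{i,\dots,i+p-1\}$ is one of them.
Among sets of $p$ integers with this sum, the consecutive one is the unique
one with the least sum of squares. So after division by powers of $\epsilon$,
the equations of the base locus tend to \eqref{adj}, up to sign, as
$\epsilon\to0$. For small $\epsilon$ they have exactly $d(m,p)$ solutions,
all real and simple. This persists for nearby real matrices with the same row
degrees, and a general such matrix defines a curve of degree $n$. We obtain a
non-empty open set of real curves, and hence of real systems.
\end{proof}

From now on let $n=mp$. The condition that $mp+1$ linear forms have a common
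zero on $G$ is the vanishing of an irreducible polynomial, the Chow form or
resultant of $G$~\cite[Chapter~3]{GKZ}. Evaluating it on the coefficients of
\eqref{chi} gives a polynomial $R(A,B,C)$ which vanishes exactly at the
degenerate systems.

\begin{thm}\label{factor}
Let $n=mp$. Then $R$ is a product
$$
R=R_{m-1}R_m\cdots R_{mp-p+1}
$$
of $(m-1)(p-1)+2$ pairwise non-proportional irreducible polynomials. For a
generic system on $R_k=0$, the scheme $Z$ is one reduced point, which is
regular of type $k$. The factor $R_k$ is homogeneous in $C$ and in $B$, with
$$
\deg_CR_k=p\,f_k(p+1,p^{m-1}),\qquad \deg_BR_k=m\,f_k(p^m,1).
$$
Up to constants, the first and last factors are
$$
\det\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{m-1}\end{bmatrix}
\qquad\text{and}\qquad
\det\begin{bmatrix}B&AB&\cdots&A^{p-1}B\end{bmatrix}.
$$
\end{thm}

\begin{proof}
Here $\dim\cZ=\mu-1$, so $R\neq0$. The systems which are not minimal have
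codimension $\min(m,p)\geq2$. So a generic point of any component $F$ of
$R=0$ is minimal, and by dimension it has finitely many dependent
compensators, all regular. Any two distinct ones are separated, since $Z$ is
finite. But by Lemma~\ref{two}(1) and duality, the separated triples have
dimension at most $\mu-2$. Hence there is only one dependent compensator.

Thus $F$ is the closure of the image of exactly one $\cZ_k^\circ$, now taken
over the space of minimal systems, and different components have different
types $k$. The map $\cZ_k^\circ\to F$ is generically finite, hence
generically unramified, so the point $Z$ is reduced. The Grassmannians
\eqref{subgr} must be points, which forces $k\geq m-1$ and $n-k\geq p-1$.

The pairs consisting of $H\in G$ and $n+1$ linear forms vanishing at $H$ form
a smooth variety, which maps properly onto the resultant hypersurface. Near a
point whose fiber is one reduced point, this map is a closed embedding, and
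so an isomorphism onto the hypersurface. Pulling back, the scheme $R=0$ is
isomorphic to the smooth scheme $\cZ_k^\circ$ near a generic point of $F$. So
the equation $R_k$ of $F$ divides $R$ only once. For the moment put $R_k=1$
if there is no component of type $k$.

The connected group $\GL_p$ of changes of outputs preserves each component.
Hence $R_k(A,B,gC)=(\det g)^{\rho_k}R_k(A,B,C)$ for some $\rho_k$, and $R_k$
is homogeneous of degree $\rho_k$ in each row of $C$. To find $\rho_k$, take
a generic system $\Sigma^+$ with $n$ states, $m$ inputs and $p+1$ output rows
$c_1,\dots,c_{p+1}$. Let $\Sigma_t$ have the same $A$ and $B$, and the output
rows $c_1,\dots,c_{p-1},c_p+tc_{p+1}$. This line of systems misses any given
set of codimension two. It meets $R_k=0$ in $\rho_k$ distinct points, each
with a single dependent compensator, of type $k$.

Let $y_1,\dots,y_{p+1}$ be the first coordinates on
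$V^+=\C^{p+1}\oplus\C^m$. Let $V_t$, for $t\in\PP^1$, be the pencil of
hyperplanes $y_{p+1}=ty_p$, and let $V_*$ be their intersection. For $t\in\C$
and general $s$, the plane $P(s)$ of $\Sigma_t$ is $P^+(s)\cap V_t$. So the
dependent compensators of $\Sigma_t$ are those of $\Sigma^+$ which lie in
$V_t$, and the types agree when both are defined. The $m$-planes lying in
some $V_t$ form the Schubert variety
$$
\{H\in\Grass(m,V^+)\mid\dim H\cap V_*\geq m-1\}.
$$
It has dimension $n+1$, and its class $\sigma_{(1^{m-1})}$ is dual to
$\sigma_{(p+1,p^{m-1})}$.

The stabilizer of $P^+(\infty)=\C^{p+1}\oplus0$ acts on the curves of
systems, and the flag $V_*\subset V_\infty$ lies in its dense orbit on such
flags. As $\Sigma^+$ is generic, we may therefore regard this flag as general
with respect to $P^+$. Apply Kleiman's transversality theorem~\cite{Kl} and
Theorem~\ref{main} to $\Sigma^+$. The Schubert variety contains exactly
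$f_k(p+1,p^{m-1})$ dependent compensators of type $k$, and none which is not
regular. None lies in $V_\infty$, because $\Grass(m,V_\infty)$ has dimension
only $n$. So each lies in $V_t$ for exactly one $t\in\C$, and
$\rho_k=f_k(p+1,p^{m-1})$. By duality and transposition of tableaux,
$$
\deg_BR_k=m\,f_{n-k}(m+1,m^{p-1})=m\,f_k(p^m,1).
$$
Adding the entry $mp+1$ to a rectangular tableau shows that
$f_k(p+1,p^{m-1})\geq h_k$ and $f_{k+1}(p^m,1)\geq h_k$. Thus $R_k$ is
non-constant for all $m-1\leq k\leq mp-p+1$.

Finally let $O$ be the first determinant in the statement, a non-zero
polynomial. For a controllable system and a polynomial row
$\eta(s)=\sum\eta_is^i$, the row $\eta(s)C(sI-A)^{-1}B$ is polynomial exactly
when $\sum\eta_iCA^i=0$. So if $O$ vanishes at a minimal system, then $\cP$
contains a non-zero polynomial vector of degree at most $m-1$. An $m$-plane
containing its coefficients is dependent, and has type at most $m-1$ if it is
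regular. Hence every component of $O=0$ is a component of $R=0$ of type
$m-1$, and $O$ is a constant times a power of $R_{m-1}$. By \eqref{worp},
$f_{m-1}(p+1,p^{m-1})=s_{(p+1,p^{m-1})}(1^m)=m$. So both polynomials have
degree $mp$ in $C$, and they are proportional. The last factor follows by
duality.
\end{proof}

\begin{exmp}
For $m=p=2$ and $n=4$, the resultant is the product of the two determinants
and one further polynomial, of degree $6$ in $B$ and degree $6$ in $C$.

Now take $m=4$ and $p=2$, as in the example of~\cite{RS}. For $n=7$ the $14$
dependent compensators of a generic system split as $1+6+6+1$, with Galois
group $S_6\times S_6$. For $n=8$ the resultant has five factors:
$$
\begin{array}{c|ccccc}
k&3&4&5&6&7\\ \hline
\deg_CR_k&8&60&80&20&0\\
\deg_BR_k&0&20&80&60&8
\end{array}
$$
\end{exmp}

When $d(m,p)$ is even, parity gives no real feedback law for a nondegenerate
system, and by~\cite{RS,EG} there may be none. For generic degenerate systems
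the parity is reversed. Note that $\cZ_k^\circ$ is smooth and irreducible and
has real points, by the construction in Lemma~\ref{one}. So the real systems
are Zariski dense in each hypersurface $R_k=0$.

\begin{cor}
Let $n=mp$, let $d(m,p)$ be even, and let $m-1\leq k\leq mp-p+1$. For a
generic real system on $R_k=0$, every real monic polynomial of degree $n$
outside a proper affine subspace can be assigned by a real matrix $K$.
\end{cor}

\begin{proof}
The scheme $Z$ is one reduced point $H_0$, which must be real. The
differential of $H\mapsto\chi_H$ at $H_0$ is injective, so its image is a
hyperplane $L$ in the polynomials of degree at most $n$. Let $\phi\notin L$
be real and monic. For all $\phi'$ near $\phi$, the $n$ equations
$\chi_H\in\C\phi'$ have $H_0$ as a simple solution, and have no other
solution in a fixed neighborhood of $H_0$. For general real $\phi'$ they have
finitely many solutions. Those other than $H_0$ have odd total multiplicity
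$d(m,p)-1$, so one of them is real. Letting $\phi'\to\phi$, we obtain a real
$H\neq H_0$ with $\chi_H\in\R\phi$. Then $\chi_H$ is non-zero, so it has
degree $n$. By \eqref{chi}, $H$ is the row space of some real $[K\ I]$, and
$K$ assigns $\phi$.
\end{proof}

\begin{rem}
For $m=7$, $p=2$ and $n=13$ the numbers $h_k$ are $1$, $21$, $105$, $175$,
$105$, $21$, $1$. By Theorem~\ref{real}, at least $7$ of the $429$ dependent
compensators of a generic real system are real, whereas the parity of $429$
guarantees only one. We do not know whether, for $n=mp-1$, the least number
of real dependent compensators of a generic real system is always the number
of odd $h_k$.
\end{rem}

\end{document}
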